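# One-Pass SGD for Overparameterized Matrix Sensing Pays Linearly for the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wind (2023) proved that factorized SGD on fresh Gaussian mini-batches recovers an $n\times n$ matrix $Y$ of rank $r$ and condition number $\kappa$ from $\tilde O(nr\kappa^8)$ measurements. We determine how far this can be improved in high dimension. The answer is $\tilde\Theta(n\|Y\|_*/\sigma_r(Y))$, which is $\tilde\Theta(nr\kappa)$ in the worst case.

The lower bound holds at every width and for adaptively chosen learning rates and batch sizes. It requires that the iterates do not blow up and that long steps are never taken on large batches. Batch size one with a constant learning rate attains it up to logarithms. The restriction on the schedule is necessary: on a rank-two example, large batches with long steps need only $n\operatorname{polylog}n$ measurements. Mini-batching can therefore save a polynomial factor in samples over every single-sample schedule that does not blow up.

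## 1 Introduction

A matrix $Y\in\mathbb R^{n\times n}$ of rank $r$ can be recovered from $O(nr)$ Gaussian measurements by nuclear norm minimization, whatever its singular values are [7]. Gradient descent on a factorization $UV^\top$ also recovers $Y$ from a small initialization, with no regularizer and no rank constraint. This makes it a standard model of implicit regularization, and it is natural to ask how many samples the implicit route costs.

Wind [16] analyzed the one-pass version, in which every step uses new measurements. The resulting bound, $\tilde O(nr\kappa^8)$, is nearly optimal in $n$ and $r$. It leaves open whether the power of $\kappa$ comes from the proof, from the constant learning rate, or from the algorithm itself. Our contributions are as follows.

- We prove a lower bound of order $n\kappa_*\log n$, where $\kappa_*=\|Y\|_*/\sigma_r(Y)$. It applies even to schedules that know $Y$ and observe the whole trajectory.
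- We prove that $n\kappa_*\operatorname{polylog}n$ samples suffice. The optimal exponent of $\kappa$ is therefore $1$.
- We give an example in which long steps and large batches together remove the dependence on $\kappa$. By the lower bound, neither does so alone.

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\sigma_i(X)$ for the decreasing singular values of $X$, and set $\sigma_i=\sigma_i(Y)$ and $\kappa=\sigma_1/\sigma_r$. A semicolon stacks blocks vertically, and $W=(U;V)$. We put $L=\log n$, $J=\operatorname{diag}(I_n,-I_n)$ and $\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. The constants $c,C>0$ are universal. In proofs, $n$ is larger than a universal constant.

## 2 Main results

**Definition 2.1 (Scheduled SGD).** Start from $U_0,V_0\in\mathbb R^{n\times h}$. At step $k$, a *schedule* selects a learning rate $\eta_k>0$ and a batch size $m_k\ge1$ as arbitrary functions of $Y$ and the past. New matrices $A_{k,i}$ with independent $\mathcal N(0,1)$ entries are then drawn, and
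$$R_k=Y-U_kV_k^\top,\qquad G_k=\frac1{m_k}\sum_{i=1}^{m_k}\langle A_{k,i},R_k\rangle A_{k,i},$$
$$U_{k+1}=U_k+\eta_kG_kV_k,\qquad V_{k+1}=V_k+\eta_kG_k^\top U_k .$$
Equivalently, $W_{k+1}=(I+\eta_k\hat G_k)W_k$. The first $K$ steps use $N_K=\sum_{k<K}m_k$ samples. Step $k$ is *short* if $\eta_k\le1/\max(\|Y\|,\|W_k\|^2)$, and *long* otherwise.

Up to a constant, a short step is one that respects the usual smoothness limit of full-batch gradient descent. Constant $\eta_k$ and $m_k$ give the unperturbed algorithm of [16].

### 2.1 A lower bound for adaptive schedules

Let $u,v$ be a pair of singular vectors of $Y$ belonging to $\sigma_r$. The weight of $W$ in this weakest direction is
$$a(W)=\|U^\top u\|^2+\|V^\top v\|^2 .$$

**Theorem 2.2.** *There is a universal $\gamma>0$ with the following property. Assume $\kappa_*\le n^\gamma$. Fix any width $h\ge r$ and any $W_0$ with $\epsilon:=\sigma_r(W_0)>0$ and $a(W_0)\le\sigma_rn^{-1/4}$. For every schedule, with probability at least $1-Cn^{-1/4}$, every $K$ such that*

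1. *$\|R_K\|_F\le\sigma_r/2$,*
2. *$\|W_k\|_F^2\le n^{2\gamma}\|Y\|_*$ for all $k\le K$, and*
3. *each step $k<K$ is short or has $m_k\le\sqrt n$,*

*satisfies*
$$N_K\ \ge\ \frac1{800}\,n\kappa_*\log n\;-\;nr\log\frac{n\|Y\|}{\epsilon^2}.$$

**Size of the bound:** If $\epsilon^2\ge n^{-D}\|Y\|$ and $\kappa_*\ge1600(D+1)r$, then $N_K\ge n\kappa_*\log n/1600$. When $r\ge2$ and $\sigma_1=\dots=\sigma_{r-1}$, this is $\Omega(nr\kappa\log n)$.

**Initialization:** A Gaussian initialization has $\mathbb E\,a(W_0)=\mathbb E\|W_0\|_F^2/n$. It therefore meets the assumption with high probability at every scale allowed by item 2. A warm start that already fits the other $r-1$ components is also allowed.

**Comparison with Wind [16]:** In the range $\kappa_*\le n^\gamma$, the unperturbed runs analyzed there satisfy all three items. Their steps are short and they keep $\|W_k\|_F^2=O(r\|Y\|)$. Item 2 only excludes runs that exceed the scale of a solution by a power of $n$ and later return.

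### 2.2 A matching upper bound

**Theorem 2.3.** *Assume $\kappa_*\le n^{1/4}$. Let $\beta=\|Y\|_*/n$ and assume $\|W_0W_0^\top-\beta I\|\le\beta/10$. Take $m_k=1$ and $\eta_k=1/(nL^5\|Y\|_*)$. With probability at least $1-C/L$, there is a $K\le n\kappa_*L^8$ such that*
$$\|R_K\|_F\le\frac{L^3}{\sqrt n}\|Y\|_*\qquad\text{and}\qquad\max_{k\le K}\|W_k\|_F^2\le L^3\|Y\|_* .$$

**Tightness:** Entries $\mathcal N(0,\beta/h)$ with $h\ge Cn$ give such a $W_0$ with high probability. The final error is $o(\sigma_r)$, and Theorem 2.2 applies to the same initialization. For $Cr\le\kappa_*\le n^\gamma$, the two bounds agree up to logarithms.

**Accuracy:** Unlike the theorem in [16], this result does not provide arbitrarily small error. It is matched to the task in Theorem 2.2.

### 2.3 Long steps on large batches

**Theorem 2.4.** *Let $Y=\operatorname{diag}(1,1/\kappa,0,\dots,0)$ with $L^5\le\kappa\le n^{1/4}$, and let $W_0=\sqrt\beta\,I_{2n}$ with $\beta=\|Y\|_*/n$. There is a deterministic schedule with $m_k=\lceil nL^8\rceil$, $\eta_k\in\{1/2,\kappa/2\}$ and $K=O(L^2)$ steps such that, with probability at least $1-Ce^{-cn}$,*
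$$\|R_K\|_F\le\sigma_2/2\qquad\text{and}\qquad\max_{k\le K}\|W_k\|_F^2\le C .$$

**Separation:** Take $\kappa=n^\gamma/2$. This schedule uses $O(n\log^{10}n)$ samples. From the same initialization, any run with batches of size at most $\sqrt n$ that satisfies item 2 needs $\Omega(n^{1+\gamma}\log n)$ samples, whatever its learning rates are.

## 3 Related work

For gradient descent that reuses one dataset, Soltanolkotabi, Stöger and Xie [12] treat the asymmetric overparameterized problem. Stöger and Zhu [13] obtain sample size linear in the rank for the symmetric problem with spectral initialization. Our lower bound does not cover reuse of data, momentum or preconditioning.

Ben Arous, Gheissari and Jagannath [4] prove upper and lower bounds on the dimension dependence of online SGD in rank-one models. Arnaboldi et al. [1] find that width does not change the order $n\log n$ for a quadratic single-index target. Barzilai and Shamir [3] give lower bounds for SGD on multi-index models. The focus of these works is the dependence on dimension, whereas Theorem 2.2 identifies the dependence on the spectrum.

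Ben Arous et al. [5] analyze online SGD on the Stiefel manifold for quadratic networks. They obtain learning times inversely proportional to the signal strength, which is the closest analogue of Theorem 2.3. We know of no earlier lower bound of order $n\kappa_*$ for factorized SGD.

For least squares with a constant learning rate, it is well known that stability limits the rate through the trace of the Hessian, and that batch size one is then the most sample-efficient choice [10]. This suggests the quantity $n\kappa_*$, but does not control adaptive schedules or nonconvex trajectories. The schedule in Theorem 2.4 uses the big-step-little-step idea of Kelner et al. [9], who also treat stochastic quadratics. See also [18] on the sample cost of long steps.

Our proofs borrow three further ideas. Tracking Gram matrices in high dimension goes back to Saad and Solla [11]. The potential for Theorem 2.3 is a modified von Neumann divergence, as used in matrix mirror descent [15, 17]. The near-conservation of $U^\top U-V^\top V$ is from Du, Hu and Lee [8].

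## 4 The lifted step

In this section and the next we rescale so that $\sigma_r=1$, and we put $\Lambda=n^{3\gamma}$.

Consider one step with $R\neq0$, and let $\bar R=R/\|R\|_F$. Split $A_i=g_i\bar R+A_i^\perp$ and set $q=\frac1m\sum_ig_i^2$. Then $Z=\sum_ig_iA_i^\perp/\sqrt{mq}$ is a standard Gaussian on the orthogonal complement of $R$, independent of the $g_i$. We get
$$\eta G=\theta R+\frac{\zeta}{\sqrt n}Z,\qquad\text{where}\quad\theta=\eta q,\quad p=\frac{mq}n,\quad\zeta=\frac{\theta\|R\|_F}{\sqrt p}.\tag{1}$$
Here $\theta$ is the effective learning rate, and $p$ is roughly the batch size in units of $n$.

On matrices of small effective rank, $Z/\sqrt n$ acts almost like an isometry into new directions. The *lifted step* makes this exact by adding $n$ coordinates:
$$U^\sharp=(U+\theta RV;\ \zeta V),\qquad V^\sharp=(V+\theta R^\top U;\ \zeta U),\qquad W^\sharp=(U^\sharp;V^\sharp).$$
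Functions of $W^\sharp$ are evaluated with $Y$, $u$ and $v$ padded by zeros.

The next theorem holds for every schedule. Its first item says that, amortized over the run, a step of length $\theta$ costs order $n\sum_i\log(1+\theta\sigma_i)$ samples.

**Theorem 4.1.** *Let $\gamma$ be a small enough universal constant. Assume $\kappa_*\le n^\gamma$ and $r\log(\Lambda/\epsilon^2)\le\Lambda$, where $\epsilon=\sigma_r(W_0)$. Fix a schedule, and weights $\omega_k\in[0,1]$ that are determined before $Z_k$ is drawn. Let $K$ be the first time with $\|R_K\|_F\le1/2$.*

*With probability at least $1-Cn^{-1/4}$, if $N_K\le n\Lambda$ and $\max_{k\le K}\|W_k\|_F^2\le\Lambda$, then*

1. $\displaystyle\sum_{k<K}\sum_{i\le r}\log(1+\theta_k\sigma_i)\le44\frac{N_K}n+2r\log\frac\Lambda{\epsilon^2}+26r$,
2. $\displaystyle\sum_{k<K}\nu_k\le\Lambda^3$, *where* $\nu_k=\zeta_k^2\|W_k\|_F^2$,
3. $\displaystyle\sum_{k<K}\omega_k\big(a(W_{k+1})-a(W_k^\sharp)\big)\le n^{-1/4}$.

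The proof is in Appendix B. It uses two log-determinants, one of the residual and one of the factors. Noise raises the first when $UV^\top$ is large and the second when $R$ is large. Since $UV^\top+R=Y$, one of the two is always large. The useful part of a batch can lower their sum by only $O(p)$.

## 5 Proof of Theorem 2.2

We may take $K$ to be the first time satisfying item 1. Since $\kappa_*L\le\Lambda$, the claim is trivial if $N_K>n\Lambda$ or $r\log(\Lambda/\epsilon^2)>\Lambda$. Otherwise, define
$$\bar\theta_k=\theta_k\mathbf 1\{\theta_k\sigma_1\le2\},\qquad t_k=\sum_{j<k}\bar\theta_j,$$
and apply Theorem 4.1 with $\omega_k=e^{-2t_{k+1}}$. By a chi-square tail bound and a union bound, we may also assume $m_kq_k\le2\max(m_k,\sqrt n)$ for all $k<n\Lambda$.

We first check that $\theta_k\|W_k\|^2\le2$ for all $k<K$. If $m_k>\sqrt n$, the step is short and $q_k\le2$. This gives the claim, and also $\bar\theta_k=\theta_k$. If $m_k\le\sqrt n$, then $p_k\le2/\sqrt n$, so
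$$\theta_k^2\|W_k\|_F^2=\frac{p_k\nu_k}{\|R_k\|_F^2}\le\frac{8\nu_k}{\sqrt n}.\tag{2}$$
Hence $\theta_k^2\|W_k\|^4\le8\Lambda^4/\sqrt n\le4$ for small $\gamma$.

Next,
$$(U^\sharp)^\top u=(I-\theta V^\top V)U^\top u+\theta V^\top v,$$
and the same holds with $(U,u)$ and $(V,v)$ exchanged. The matrices $I-\theta V^\top V$ and $I-\theta U^\top U$ are contractions. Therefore $a(W_k^\sharp)\le(1+\theta_k)^2a(W_k)$.

If $\bar\theta_k\ne\theta_k$, then (2) applies and $2\theta_k+\theta_k^2\le(\sigma_1+1)\theta_k^2\le2\Lambda\theta_k^2$. So in all cases
$$a(W_k^\sharp)\le e^{2\bar\theta_k}a(W_k)+16\Lambda\nu_k/\sqrt n .$$
Multiply by $\omega_k$ and sum over $k$. Items 2 and 3 of Theorem 4.1 give
$$e^{-2t_K}a(W_K)\le a(W_0)+16\Lambda^4/\sqrt n+n^{-1/4}\le3n^{-1/4}.$$
At time $K$ we have $a(W_K)\ge2u^\top U_KV_K^\top v\ge1$. It follows that $t_K\ge L/9$.

Finally, $\log(1+x)\ge x/2$ on $[0,2]$, so item 1 of Theorem 4.1 yields
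$$\frac{\kappa_*L}{18}\le\frac{\kappa_*t_K}2\le44\frac{N_K}n+2r\Big(\log\frac\Lambda{\epsilon^2}+13\Big).$$
Since $0\le\log(\Lambda/\epsilon^2)+13\le\log(n\|Y\|/\epsilon^2)$, the theorem follows. ∎

## 6 Proof overview for Theorems 2.3 and 2.4

For Theorem 2.3 we construct a potential $D\ge0$ that drops by $\eta\|R\|_F^2/4$ per step in expectation. This bounds the total noise injected during the run, which keeps the imbalance and the surplus singular values small. While they are small, $D\le CL\|R\|_F^2/\sigma_r$, so $D$ decays geometrically. The details are in Appendix C.

For Theorem 2.4, steps of size $1/2$ first fit the strong component. Each step of size $\kappa/2$ then grows the weak component by a constant factor. Because the batch is large, this barely disturbs the strong component, and $O(L)$ steps of size $1/2$ repair it. The details are in Appendix D.

## Appendix A: Matrix inequalities

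We use the following published results.

- **Horn** [14]. If $f$ is increasing and $t\mapsto f(e^t)$ is convex, then $\sum_{i\le r}f(\sigma_i(AB))\le\sum_{i\le r}f(\sigma_i(A)\sigma_i(B))$.
- **Rotfel'd** [6]. If $f\ge0$ is concave on $[0,\infty)$ and $f(0)=0$, then $X\mapsto\sum_if(\sigma_i(X))$ is subadditive on square matrices.
- **Hoffman–Wielandt** [6]. Symmetric matrices with decreasingly ordered eigenvalues satisfy $\sum_i(\lambda_i(A)-\lambda_i(B))^2\le\|A-B\|_F^2$.
- **Ball–Carlen–Lieb** [2]. The Schatten norm of order $s\ge2$ satisfies $\|X+H\|_s^2+\|X-H\|_s^2\le2\|X\|_s^2+2(s-1)\|H\|_s^2$. By convexity, this implies
$$\|X+H\|_s^2\le\|X\|_s^2+\langle\nabla\|X\|_s^2,H\rangle+2s\|H\|_s^2.\tag{3}$$

## Appendix B: Proof of Theorem 4.1

Let $O\in\mathbb R^{h\times r}$ contain the top $r$ right singular vectors of $W_0$. Define
$$F_1(W)=\log\det(I+4rR^\top R),\qquad F_2(W)=\log\det(O^\top W^\top WO).$$

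### B.1 The cost of a lifted step

**Lemma B.1.** *Let $E,D,T$ be matrices of compatible sizes with $E^\top E$ invertible. Then*
$$\log\det\big((E-DT)^\top(E-DT)+T^\top T\big)\ge\log\det\big(E^\top E+\tfrac12T^\top T\big)-2\|D\|_F^2 .$$

*Proof.* Multiplying $E$ and $T$ on the right by $(E^\top E)^{-1/2}$, we may assume $E^\top E=I$. For vectors $e$ and $t$, minimizing over $t$ gives
$$\|e-Dt\|^2+\tfrac12\|t\|^2\ge e^\top(I+2DD^\top)^{-1}e.$$
So the matrix on the left of the claim dominates $A+\frac12T^\top T$, where $A=E^\top(I+2DD^\top)^{-1}E$.

Since $0\prec A\preceq I$, we have $\det(A+\frac12T^\top T)\ge\det A\cdot\det(I+\frac12T^\top T)$. By interlacing, $\det A\ge\det(I+2DD^\top)^{-1}\ge e^{-2\|D\|_F^2}$. ∎

**Proposition B.2.** *Assume $\|R\|_F\ge1/2$ and $\operatorname{rank}(WO)=r$. Write $\ell(X)=\sum_{i\le r}\log(1+\theta\sigma_i(X))$. Then*
$$F_2(W^\sharp)-F_2(W)\ge r\log(1+\zeta^2/2)-4p,\tag{4}$$
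$$(F_1+F_2)(W^\sharp)-(F_1+F_2)(W)\ge\tfrac12\ell(Y)-11p.\tag{5}$$

*Proof.* For $x\ge0$ and $y>0$, considering the cases $y\ge x/2$ and $y<x/2$ shows
$$\log\Big(1+\frac{x^2}{2y}\Big)+y\ge\tfrac12\log(1+x).\tag{6}$$

*The factor term.* Apply Lemma B.1 with $E=WO$, $T=\zeta WO$ and $D=-\theta\hat R/\zeta$. Then $\|D\|_F^2=2p$, and we obtain (4). Now use (6) with $x=\theta\|R\|_F/\sqrt r$ and $y=p/r$, so that $x^2/y=\zeta^2$. By concavity, $r\log(1+x)\ge\ell(R)$. Hence
$$F_2(W^\sharp)-F_2(W)\ge\tfrac12\ell(R)-5p.\tag{7}$$

*The residual term.* Let $f(X)=\log\det(I+4rX^\top X)$, and note that $f(X)=f(X^\top)$. Put $Q=VV^\top$ and $S=R^\top R+I/(4r)$.

Replacing only $U$ by $U^\sharp$ changes the residual to $R^\flat=(R-\theta RQ;\,-\zeta Q)$. Apply Lemma B.1 with $E=(R;\,I/\sqrt{4r})$, $T=\zeta Q$ and $D=(\theta R/\zeta;\,0)$:
$$f(R^\flat)-f(R)\ge\log\det(S+\tfrac12\zeta^2Q^2)-\log\det S-2p.$$
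Replacing $V$ by $V^\sharp$ next gives the residual $R^\sharp$ of $W^\sharp$. Its transpose is
$$\big((R^\flat)^\top-\theta R^\top U(U^\sharp)^\top;\ -\zeta U(U^\sharp)^\top\big).$$
The same lemma, with $T=\zeta U(U^\sharp)^\top$ and $D=(\theta R^\top/\zeta;\,0)$, gives $f(R^\sharp)\ge f(R^\flat)-2p$.

Work in an eigenbasis of $Q$ with decreasing eigenvalues, so that $A=\frac12\zeta^2Q^2$ is diagonal. Every $X\succ0$ satisfies $(X^{-1})_{ii}\ge1/X_{ii}$. Thus
$$\log\det(S+A)-\log\det S=\int_0^1\operatorname{tr}\big(A(S+tA)^{-1}\big)\,dt\ge\sum_{i\le r}\log\Big(1+\frac{A_{ii}}{S_{ii}}\Big).$$
Here $A_{ii}/S_{ii}=x_i^2/(2y_i)$, with $x_i=\theta\sigma_i(V)^2$ and $y_i=pS_{ii}/\|R\|_F^2$. Since $\|R\|_F^2\ge1/4$, we have $\sum_{i\le r}y_i\le2p$. By (6),
$$f(R^\sharp)-f(R)\ge\tfrac12\sum_{i\le r}\log\big(1+\theta\sigma_i(V)^2\big)-6p .$$
By symmetry, the same bound holds with $U$ in place of $V$. Average the two bounds, use $(1+\theta x^2)(1+\theta y^2)\ge(1+\theta xy)^2$, and apply Horn's inequality:
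$$F_1(W^\sharp)-F_1(W)\ge\tfrac12\ell(UV^\top)-6p.\tag{8}$$

Finally, compress $Y=UV^\top+R$ to the left and right singular spaces of $Y$. Compression does not increase singular values, so Rotfel'd's inequality gives $\ell(Y)\le\ell(UV^\top)+\ell(R)$. Adding (7) and (8) proves (5). ∎

### B.2 Comparing the true step with the lifted step

**Lemma B.3.** *Fix $X,T\in\mathbb R^{n\times d}$ and let*
$$\Delta=(X+ZT/\sqrt n)^\top(X+ZT/\sqrt n)-X^\top X-T^\top T.$$
*Then $\|\mathbb E\Delta\|_F\le\|T\|_F^2/n$ and*
$$\mathbb E\|\Delta\|_F^2+\mathbb E(\operatorname{tr}\Delta)^2\le\frac Cn\big(\|X\|_F^2+\|T\|_F^2\big)\|T\|_F^2 .$$
*The same holds with $Z^\top$ in place of $Z$.*

*Proof.* We have $\mathbb EZ^\top Z=nI-\bar R^\top\bar R$, which gives the first claim. Let $x_i,t_i$ be the columns of $X,T$. The covariance of $Z$ is at most the identity, so
$$\operatorname{Var}(x_i^\top Zt_j)\le\|x_i\|^2\|t_j\|^2,\qquad\operatorname{Var}(t_i^\top Z^\top Zt_j)\le2n\|t_i\|^2\|t_j\|^2.$$
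Hence $\mathbb E\Delta_{ij}^2\le\frac Cn(\|x_i\|^2\|t_j\|^2+\|x_j\|^2\|t_i\|^2+\|t_i\|^2\|t_j\|^2)$. Summing over $i,j$ bounds the Frobenius norm. The Minkowski and Cauchy–Schwarz inequalities bound the trace. ∎

Below, $\mathrm{poly}$ denotes a quantity bounded by $C\Lambda^C$, with $C$ independent of $\gamma$. We choose $\gamma$ so that each such quantity is at most $n^{1/12}$.

Put $z_k=\min(\zeta_k^2,1)$. Call step $k<n\Lambda$ *regular* if all $j\le k$ satisfy
$$\|R_j\|_F>\tfrac12,\quad\|W_j\|_F^2\le\Lambda,\quad\|W_j^\sharp\|_F^2\le2\Lambda,\quad p_j\le3\Lambda,\quad\operatorname{rank}(W_jO)=r,\quad\sum_{i<j}z_i\le\Lambda^2 .$$
Regularity is determined before $Z_k$ is drawn. A regular step has $\nu_k\le2\Lambda z_k$. We write $\mathbb E_k$ for the expectation over $Z_k$.

**Lemma B.4.** *Let $\Phi\in\{F_1,F_2,a\}$ and let step $k$ be regular. There are a random array $\Delta_k$ and a linear functional $\mathcal L_k$, determined before $Z_k$ and of norm at most $\mathrm{poly}$, such that*
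$$\|\mathbb E_k\Delta_k\|_F+\mathbb E_k\|\Delta_k\|_F^2\le\mathrm{poly}\cdot z_k/n.$$
*Moreover, whenever $\|\Delta_k\|_F\le1/2$ and $\|W_{k+1}\|_F^2\le\Lambda$,*
$$|\Phi(W_{k+1})-\Phi(W_k^\sharp)-\mathcal L_k(\Delta_k)|\le\mathrm{poly}\cdot\|\Delta_k\|_F^2 .$$

*Proof.* Let $Y=U_Y\Sigma V_Y^\top$ be a compact singular value decomposition. Let $\Gamma_1$ and $\Gamma_2$ be the Gram matrices of the columns of $[U_Y\Sigma^{1/2},U]$ and $[V_Y\Sigma^{1/2},-V]$. Then $F_1=\log\det(I+4r\Gamma_1\Gamma_2)$, and $a$ is a sum of squares of entries of $\Gamma_1$ and $\Gamma_2$.

For positive semidefinite $\Gamma_1,\Gamma_2$, the matrix
$$(I+4r\Gamma_1\Gamma_2)^{-1}=I-4r\Gamma_1^{1/2}(I+4r\Gamma_1^{1/2}\Gamma_2\Gamma_1^{1/2})^{-1}\Gamma_1^{1/2}\Gamma_2$$
has norm at most $1+4r\|\Gamma_1\|\|\Gamma_2\|$. Consider the convex set of positive semidefinite pairs with traces at most $3\Lambda$. On this set, the first two derivatives of $F_1$ and $a$, with respect to the Frobenius norm, are therefore at most $\mathrm{poly}$, independently of $h$.

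Let $\Delta_k$ be the true Gram pair minus the lifted one. Lemma B.3 with $T=[0,\zeta V]$ and $T=[0,-\zeta U]$ gives the moment bounds. Taylor's theorem gives the approximation.

For $F_2$, put $H=O^\top(W^\sharp)^\top W^\sharp O$. Every vector $x$ satisfies
$$\|WOx\|\le\|(I+\theta\hat R)WOx\|+\sqrt p\,\zeta\|WOx\|\le\sqrt{1+p}\,\|W^\sharp Ox\|.$$
So $H$ is invertible, and $O'=OH^{-1/2}$ satisfies
$$\|W^\sharp O'\|_F^2=r,\qquad\zeta^2\|WO'\|_F^2\le r\min\big(1,(1+p)\zeta^2\big).$$
Let $\Delta_k=(W_{k+1}O')^\top W_{k+1}O'-I_r$. Lemma B.3, applied to both factors, gives the moment bounds. Finally,
$$F_2(W_{k+1})-F_2(W^\sharp)=\log\det(I+\Delta_k)=\operatorname{tr}\Delta_k+O(\|\Delta_k\|_F^2).\qquad∎$$

### B.3 Completing the proof

The following three events hold together with probability at least $1-Cn^{-1/4}$.

**(a)** We have $\sum_{j<k}p_j\le2N_k/n+1$ for every $k$. Indeed, $n\sum_{j<k}p_j$ is the sum of the first $N_k$ variables $g_i^2$, and the $g_i$ are independent standard normals. Since $\mathbb Ee^{(g^2-2)/4}<1$, the maximal inequality for supermartingales bounds the failure probability by $e^{-n/4}$.

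**(b)** At the first $k$ with $\|W_k^\sharp\|_F^2>2\Lambda$, if there is one, we have $\|W_{k+1}\|_F^2>\Lambda$. By the trace bound in Lemma B.3 and Chebyshev's inequality, this fails with probability at most $C/n$.

**(c)** For each $\Phi$, the sum of $\|\Delta_k\|_F^2$ over regular steps is at most $n^{-1/2}$, and all partial sums of $\mathcal L_k(\Delta_k)$ over regular steps are at most $2n^{-1/3}$ in absolute value. For $\Phi=a$ we include the weights $\omega_k$. The sum of $z_k$ over regular steps is at most $\Lambda^2+1$. So Markov's inequality and Doob's $L^2$ inequality bound the failure probability by $\mathrm{poly}\cdot n^{-1/3}$.

Assume these events and the conditions on $K$. Suppose $k\le K$ and all steps $j<k$ are regular. By (c) and Lemma B.4, for each $\Phi$ the accumulated difference between true and lifted steps is at most $n^{-1/4}$ in absolute value. In particular $F_2(W_k)$ is finite, so $W_kO$ has rank $r$.

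We also have $F_2(W_k)-F_2(W_0)\le r\log(\Lambda/\epsilon^2)$. Summing (4) and using (a),
$$\frac13\sum_{j<k}z_j\le\sum_{j<k}r\log(1+\zeta_j^2/2)\le r\log(\Lambda/\epsilon^2)+12\Lambda+1\le14\Lambda .$$
If $k<K$, this bound together with (a) and (b) shows that step $k$ is regular. By induction, all steps before $K$ are regular. Items 2 and 3 follow.

For item 1, sum (5) over $k<K$. We have $F_1(W_0)\ge0$ and $F_1(W_K)\le4r\|R_K\|_F^2\le r$. Therefore
$$\frac12\sum_{k<K}\sum_{i\le r}\log(1+\theta_k\sigma_i)\le r+r\log\frac\Lambda{\epsilon^2}+11\Big(\frac{2N_K}n+1\Big)+1.\qquad∎$$

## Appendix C: Proof of Theorem 2.3

### C.1 Setup

Rescale so that $\|Y\|_*=1$. Then $\beta=1/n$ and $\eta=\beta L^{-5}$. Put $b=L\beta$ and $\delta=L^3/\sqrt n$.

The iteration commutes with right multiplication by a matrix with orthonormal rows. So we may replace $W_0$ by $(W_0W_0^\top)^{1/2}$ and assume $h=2n$. Define
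$$M=WW^\top,\qquad B=W^\top JW,\qquad\Pi_\lambda=M(M+\lambda I)^{-1}.$$
The imbalance $B$ starts with $\|B_0-\beta J\|\le\beta/4$.

Let $M_*$ be twice the positive part of $\hat Y$. Its eigenvalues are $\mu_i=2\sigma_i$ for $i\le r$ and $\mu_i=0$ otherwise. We have
$$2\hat Y=M_*-JM_*J,\qquad M_*JM_*=0,\qquad\hat R=\hat Y-\tfrac12(M-JMJ).$$
Let $P$ be the orthogonal projection onto $\ker M_*$, and put $\Omega=P\Pi_bP$. Call an iterate *good* if
$$\|R\|_F>\delta,\qquad\operatorname{tr}M\le L^3,\qquad\|B-\beta J\|\le\beta/2,\qquad\|\Omega\|\le1/2 .$$
A good iterate has $\lambda_{r+1}(M)\le b$, by the Courant–Fischer theorem. It also satisfies
$$\|\Pi_\lambda JM\|_F=\|(M+\lambda I)^{-1}WBW^\top\|_F\le\beta L^{3/2}/\sqrt\lambda.\tag{9}$$

Let $g(x)=(\sqrt x-\sqrt b)_+^2$ and $\psi(x)=\log(1+x/\beta)$. Our potential is
$$D=\operatorname{tr}g(M)-2\operatorname{tr}\big(\hat Y\psi(M)\big)-\sum_{i\le r}\big(g(\mu_i)-\mu_i\psi(\mu_i)\big)+4rb .$$
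A prime on $D$, $M$, $B$, $\Pi$ or $\Omega$ denotes its value after one step. Put $w=n\eta^2\|R\|_F^2$. Conditionally on the current iterate, $\mathbb EG=R$ and $\mathbb E\|\eta G\|^2\le Cw$.

### C.2 Properties of the potential

**Lemma C.1.** *Let $H$ be symmetric, $M'=(I+H)M(I+H)$ and $\Pi=\Pi_\lambda$. Then $\|\Pi'-\Pi\|\le C\|H\|$ and*
$$\|\Pi'-\Pi-(I-\Pi)H\Pi-\Pi H(I-\Pi)\|\le C\|\Pi\|\|H\|^2 .$$

*Proof.* For $\|H\|\le1/4$, expand the inverse in the identity
$$\Pi'=(I+H)\Pi^{1/2}\big(I+\Pi^{1/2}(2H+H^2)\Pi^{1/2}\big)^{-1}\Pi^{1/2}(I+H).$$
For $\|H\|>1/4$, use $\|\Pi'\|\le\min\big(1,(1+\|H\|)^2\|\Pi\|\big)$. ∎

**Lemma C.2.** *At a good iterate, $\mathbb ED'\le D-\eta\|R\|_F^2/4$.*

*Proof.* The function $W\mapsto\operatorname{tr}g(M)$ is the squared Frobenius distance to the convex set $\{\|W\|\le\sqrt b\}$. Its gradient is $2$-Lipschitz, so its expected change is at most
$$2\eta\operatorname{tr}\big(g'(M)M\hat R\big)+CwL^3.$$

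Next, $\psi(M)=\int_\beta^\infty\Pi_\lambda\,d\lambda/\lambda$, and $\int_\beta^\infty\|\Pi_\lambda\|\,d\lambda/\lambda\le CL$. Apply Lemma C.1 and substitute $\hat Y=\hat R+\frac12(M-JMJ)$. Up to an error $CwL$, the expected change of $\operatorname{tr}(\hat Y\psi(M))$ is $\eta(I_1+I_2-I_3)$, where
$$I_1=2\int_\beta^\infty\operatorname{tr}\big(\hat R(I-\Pi_\lambda)\hat R\Pi_\lambda\big)\frac{d\lambda}\lambda,\qquad I_2=\operatorname{tr}(M\Pi_\beta\hat R),$$
$$I_3=\int_\beta^\infty\operatorname{tr}\big(JMJ(I-\Pi_\lambda)\hat R\Pi_\lambda\big)\frac{d\lambda}\lambda .$$
By (9), $|I_3|\le C\sqrt{\beta L^3}\,\|R\|_F$.

Both $g'(x)$ and $x/(x+\beta)$ lie in $[1-\sqrt{b/x},\,1]$, so
$$|g'(x)-x/(x+\beta)|\le\sqrt{b/x}.\tag{10}$$
Hence $|\operatorname{tr}(g'(M)M\hat R)-I_2|\le C\sqrt{bL^3}\,\|R\|_F$.

In an eigenbasis of $M$, with eigenvalues $\lambda_i$,
$$I_1=\sum_{i,j}\hat R_{ij}^2\int_\beta^\infty\frac{(\lambda_i+\lambda_j)\,d\lambda}{(\lambda+\lambda_i)(\lambda+\lambda_j)}\ge\sum_{i,j}\hat R_{ij}^2\frac{\lambda_i+\lambda_j}{\beta+\lambda_i+\lambda_j}\ge\operatorname{tr}(\hat R^2\Pi_\beta).$$
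We have $U^\top U\succeq B$, and $B$ has $n$ eigenvalues at least $\beta/2$. So $UU^\top\succeq\beta I/2$. Also $W^\top W=2U^\top U-B\preceq2U^\top U+\frac32\beta I$. The upper left block of $\Pi_\beta$ thus satisfies
$$U(W^\top W+\beta I)^{-1}U^\top\succeq UU^\top(2UU^\top+\tfrac52\beta I)^{-1}\succeq I/7.$$
Since $\hat R^2=\operatorname{diag}(RR^\top,R^\top R)$, we get $I_1\ge\|R\|_F^2/7$.

Altogether,
$$\mathbb ED'-D\le-\tfrac27\eta\|R\|_F^2+C\eta\sqrt{bL^3}\,\|R\|_F+CwL^3 .$$
The claim follows from $\sqrt{bL^3}=\delta/L$ and $wL^3=\eta\|R\|_F^2/L^2$. ∎

**Lemma C.3.** *Always $D\ge0$. At a good iterate, $D\le CL\|R\|_F^2/\sigma_r$.*

*Proof.* Let $c_{ij}$ be the squared inner product between the $i$th eigenvector of $M_*$ and the $j$th eigenvector of $M$. This array is doubly stochastic, and
$$\mathcal E:=\|M-M_*\|_F^2=\sum_{i,j}c_{ij}(\mu_i-\lambda_j)^2.$$
With $d(\mu,x)=\int_\mu^x\big(g'(y)-\frac\mu{y+\beta}\big)dy$, we have
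$$D=\sum_{i,j}c_{ij}\,d(\mu_i,\lambda_j)+\operatorname{tr}\big(JM_*J\psi(M)\big)+4rb.\tag{11}$$

*Terms with $i\le r$.* Let $d_0(\mu,x)=\int_\mu^x\frac{y-\mu}{y+\beta}dy$ and $t=|\sqrt x-\sqrt\mu|$. By (10), $|d-d_0|\le2\sqrt b\,t$. For $\beta\le\mu\le2$,
$$t^2/4\le d_0(\mu,x)\le CL(x-\mu)^2/\mu .$$
The lower bound uses $y+\beta\le2\max(x,\mu)$. The upper bound uses $y\ge\mu/2$ when $x\ge\mu/2$, and $d_0\le\mu\psi(\mu)$ otherwise. Therefore
$$-4b\le d(\mu_i,x)\le b+CL(x-\mu_i)^2/\sigma_r.$$
The other terms in (11) are nonnegative, so $D\ge0$.

*Terms with $i>r$.* Here $d(0,\lambda_j)=g(\lambda_j)$, which vanishes for $j>r$ at a good iterate. If $\lambda_j\ge\sigma_r$, then $g(\lambda_j)\le\lambda_j^2/\sigma_r$. If $j\le r$ and $\lambda_j<\sigma_r$, then $g(\lambda_j)\le(\mu_j-\lambda_j)^2/\sigma_r$. By the Hoffman–Wielandt inequality, these terms total at most $2\mathcal E/\sigma_r$.

*The trace term.* Use $M_*\preceq M_*^2/\sigma_r$, $\|\psi(M)\|\le CL$ and $\psi(M)\preceq M/\beta$:
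$$\sigma_r\operatorname{tr}\big(JM_*J\psi(M)\big)\le\|\psi(M)^{1/2}JM_*\|_F^2\le CL\mathcal E+2\|BW^\top\|_F^2/\beta\le CL\mathcal E+C\beta L^3.$$

It remains to bound $\mathcal E$. With $X=M-M_*$, we have $8\|R\|_F^2=\|X-JXJ\|_F^2=2\mathcal E-2\langle X,JXJ\rangle$. Moreover,
$$\langle X,JXJ\rangle=\|B\|_F^2-2\langle M,JM_*J\rangle\le\|B\|_F^2\le C/n.$$
So $\mathcal E\le C\|R\|_F^2$. Since $r\sigma_r\le1$, the terms $rb$ and $\beta L^3/\sigma_r$ are both at most $\delta^2/\sigma_r$. ∎

### C.3 Completing the proof

Let $\bar K=\lfloor n\kappa_*L^8\rfloor$. Let $\tau$ be the first time at which the iterate is not good, capped at $\bar K$. Since $D_0\le CL$, Lemmas C.2 and C.3 give
$$\mathbb ED_\tau\le CL,\qquad\mathbb E\sum_{k<\tau}w_k\le CL^{-4}.\tag{12}$$
We show that each of the events $\operatorname{tr}M_\tau>L^3$, $\|B_\tau-\beta J\|>\beta/2$, $\|\Omega_\tau\|>1/2$ and $\tau=\bar K$ has probability $O(1/L)$. Outside these events $\|R_\tau\|_F\le\delta$, which proves the theorem with $K=\tau$.

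**Trace.** We have $\operatorname{tr}M\le2\operatorname{tr}g(M)+4nb\le2D+C\log(1+n\operatorname{tr}M)+CL$. So $D_\tau\le L^2$ implies $\operatorname{tr}M_\tau\le L^3$. Now apply (12) and Markov's inequality.

**Imbalance.** Write $G=yA$ with $y=\langle A,R\rangle$, and put $\Xi=\hat A^2-nI$. Since $J\hat G=-\hat GJ$,
$$B'-B=-n\eta^2y^2B-\eta^2y^2W^\top J\Xi W .$$
The first term has expected norm at most $2\beta w$. Since $\mathbb E[y^2\Xi]=2\hat R^2$, the mean of the second term has norm at most $2\beta L^3w$.

The $(i,j)$ entry of $W^\top J\Xi W$ is a centered Gaussian quadratic form with variance at most $Cn\|We_i\|^2\|We_j\|^2$. Its fourth moment is at most $C$ times its squared variance. By Cauchy–Schwarz and $\|R\|_F\le2L^3$, the second term has expected squared Frobenius norm at most
$$Cn\eta^4\|R\|_F^4L^6\le C\beta^2L^2w.$$
Sum the means and the martingale differences separately, using (12). This gives $\mathbb E\|B_\tau-B_0\|\le C\beta/L$, and Markov's inequality applies.

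**Surplus singular values.** Put $s=\lceil\log2n\rceil$, so that $\|\cdot\|\le\|\cdot\|_s\le e\|\cdot\|$. Write $\Pi=\Pi_b$ and $Y_-=JM_*J/2=PY_-P$. By Lemma C.1, up to an error of norm $Cw$, the matrix $\mathbb E\Omega'-\Omega$ equals $\eta$ times
$$-P\Pi M_*\Pi P-PM\Pi(I-\Pi)P-(I-\Omega)Y_-\Omega-\Omega Y_-(I-\Omega)+E.$$
Here $E$ collects the terms containing $JMJ$, and $\|E\|\le L/\sqrt n$ by (9).

The gradient of $\|\Omega\|_s^2$ is a nonnegative multiple of $\Omega^{s-1}$. Since $0\preceq\Omega\preceq I$, its inner product with each of the first four terms is nonpositive. By (3),
$$\mathbb E\|\Omega'\|_s^2\le\|\Omega\|_s^2+C\eta L/\sqrt n+CLw.$$
We have $\|\Omega_0\|\le2/L$ and $\eta\bar K\le L^3n^{1/4}$. With (12), this gives $\mathbb E\|\Omega_\tau\|^2\le C/L^2$.

**Time.** Let $\Psi=D+\delta^2/\sigma_r$, so that $\Psi\ge1/n$ and $\Psi_0\le CL$. At a good iterate, Lemmas C.2 and C.3 show that one step multiplies $\Psi$ by at most $1-c\eta\sigma_r/L$ in expectation. Hence
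$$\mathbb P(\tau=\bar K)\le CLn\,(1-c\eta\sigma_r/L)^{\bar K-1}\le CLn\,e^{-cL^2}.\qquad∎$$

## Appendix D: Proof of Theorem 2.4

Put $\sigma=1/\kappa$ and $\rho=L^{-4}$, so that $L\sigma\le\rho$. By (1) and standard Gaussian tail bounds, with probability $1-Ce^{-cn}$ all $O(L^2)$ steps satisfy
$$\|G-R\|\le C\rho\|R\|_F.$$
The rest of the proof is deterministic. Matrix error terms are in operator norm. For $S=(S_1;S_2)$ we write $X(S)=S_1S_2^\top$, and we let $f_i=(e_i;e_i)/\sqrt2$.

### D.1 Growth of one component

Fix $i\in\{1,2\}$. Let $S_0$ be a matrix whose norm $s$ satisfies $1/n\le s\le Cn^{-3/8}$, and assume $\xi_0:=\|S_0^\top f_i\|\ge cs$. Define the reference dynamics
$$d_j=1+\tfrac12(1-\xi_j^2/2),\qquad\xi_{j+1}=d_j\xi_j,\qquad D_j=I+(d_j-1)\widehat{e_ie_i^\top}.$$
The eigenvalues of $D_j$ are $d_j$, $1$ and $2-d_j$. So $\bar S_j=D_{j-1}\cdots D_0S_0$ equals $\xi_jf_iz^\top+O(s)$ for a fixed unit vector $z$.

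The numbers $x_j=\xi_j^2/2$ grow geometrically until they reach $1/2$, and they satisfy $0\le1-x_{j+1}\le(1-x_j)^2$. We can thus choose $j_*=O(L)$ with
$$x_{j_*}\ge1-1/L,\qquad\sum_{j\le j_*}\xi_j^2=O(\log\log L).$$
This choice only requires knowing $\xi_0$ up to a constant factor. By the discrete Grönwall inequality,
$$\delta_0=O(\rho),\quad\delta_{j+1}\le\delta_j+C(\rho+\xi_j^2\delta_j)\quad\Longrightarrow\quad\delta_j=O(L^{-2})\ \text{ for }j\le j_*.\tag{13}$$

Now let $S_{j+1}=T_jS_j$ for some matrices $T_j$, and let $\varepsilon_j=\|S_j-\bar S_j\|/\xi_j$ be the relative error. As long as $\varepsilon_j\le1/2$ and $\sum_{l<j}\|T_l-D_l\|\le1$, we have
$$\varepsilon_{j+1}\le\varepsilon_j+C\|T_j-D_j\|,\qquad X(S_j)=x_je_ie_i^\top+O(\rho+\xi_j^2\varepsilon_j),\tag{14}$$
$$\sigma_2(S_j)\le Cs,\qquad\|X(S_j)\|_F\le C.\tag{15}$$
Here (14) follows from $\|D_j\|=d_j$ and $\|S_j\|\le C\xi_j$.

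For (15), the product of the top two singular values is submultiplicative. So $\sigma_1(S_j)\sigma_2(S_j)\le Cs^2\xi_j/\xi_0$, while $\sigma_1(S_j)\ge\xi_j/2$. It follows that $X(S_j)$ is a bounded matrix of rank at most one plus a matrix of Frobenius norm $O(\sqrt n\,s^2)=o(1)$.

### D.2 The strong component

Take $i=1$ and $S_j=W_j$, and run $j_*$ steps of size $1/2$. By (14) and (15),
$$T_j=I+\tfrac12\hat G_j=D_j+O(\rho+\xi_j^2\varepsilon_j).$$
By induction and (13), $\varepsilon_j=O(L^{-2})$ and $\sum_j\|T_j-D_j\|=O(1/L)$.

Let $z$ now be the top right singular vector of the resulting $W$. Split $W=wz^\top+\tilde W$, where $w=Wz$. With the right choice of sign, $w=\sqrt2f_1+o(1)$ and $\|\tilde W\|\le C\sqrt\beta$.

We need $\tilde W$ to retain a component along $f_2$. The exterior square $\wedge^2D_j$ has norm $d_j$ and maps $f_1\wedge f_2$ to $d_j\,f_1\wedge f_2$. Also $\|\wedge^2T_j-\wedge^2D_j\|\le C\|T_j-D_j\|$. Therefore
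$$\|W^\top f_1\wedge W^\top f_2\|=(1+o(1))\,\beta\prod_jd_j=(1+o(1))\sqrt{2\beta}.$$
By the splitting, the left side is at most $(\sqrt2+o(1))\|\tilde W^\top f_2\|+o(\sqrt\beta)$. Hence $\|\tilde W^\top f_2\|\ge(1-o(1))\sqrt\beta$.

From now on $z$ is fixed, and $w=(w_1;w_2)$ and $\tilde W$ are multiplied by the same matrices. We have
$$R=R^{(1)}+\sigma e_2e_2^\top-X(\tilde W),\qquad R^{(1)}=e_1e_1^\top-w_1w_2^\top .$$

### D.3 Repair steps

Put $y=\|R^{(1)}\|_F$ and $\chi=\|X(\tilde W)e_1\|+\|X(\tilde W)^\top e_1\|$. Suppose that $w=\sqrt2f_1+o(1)$ and $\|X(\tilde W)\|_F=O(\sigma)$.

The components of $w_1$ and $w_2$ orthogonal to $e_1$ are $O(y)$. Consequently
$$\|(G-R^{(1)})w_2\|+\|(G-R^{(1)})^\top w_1\|\le C(\chi+\rho\sigma+\rho y).$$
A step of size $1/2$ therefore maps $R^{(1)}$ to
$$R^{(1)}-\tfrac12\big(R^{(1)}w_2w_2^\top+w_1w_1^\top R^{(1)}\big),$$
up to a Frobenius error $o(y)+O(\chi+\rho\sigma)$.

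Split $R^{(1)}$ into four blocks according to $w_1$, $w_2$ and their orthogonal complements. The block orthogonal to both has norm $O(y^2)$. The other three are multiplied by factors of modulus at most $1/2+o(1)$. So the new value of $y$ is at most
$$\tfrac23y+C(\chi+\rho\sigma).$$

A *repair* consists of $\lceil10L\rceil$ such steps. Suppose it starts from $y=o(1)$. Summing the recursion shows that, at each of its steps, the accumulated multiplier is $I+O(y+L\sigma)=I+O(y+\rho)$. The repair therefore preserves $w=\sqrt2f_1+o(1)$, and it changes each singular value of $\tilde W$ by a factor $1+o(1)$. It ends with
$$y\le C(\max\chi+\rho\sigma),$$
where the maximum is over the steps of the repair.

### D.4 The weak component

Perform one repair, after which $y=O(\rho)$. The matrix $S_0=\tilde W/\sqrt\sigma$ then satisfies the assumptions of D.1 with $i=2$, and both $s$ and $\xi_0$ are of order $\sqrt{\beta/\sigma}$.

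Run $j_*$ cycles, each consisting of a repair followed by one step of size $1/(2\sigma)$. Let $S_j=\tilde W/\sqrt\sigma$ and $y_j$ be the values at the start of cycle $j$, and let $T_j$ be the multiplier of the whole cycle. Put
$$b_j=\rho+\xi_j^2(\varepsilon_j+y_j).$$

Throughout the repair, (14) gives $X(\tilde W)/\sigma=x_je_2e_2^\top+O(b_j)$, and (15) gives $\|X(\tilde W)\|_F=O(\sigma)$. So $\chi=O(\sigma b_j)$, and the repair ends with $y=O(\sigma b_j)$. The multiplier of the long step is then
$$I+\hat G/(2\sigma)=D_j+O(b_j).$$
It moves $w$ by $O(b_j)$, because the $e_2$ components of $w_1$ and $w_2$ are $O(y)$. Therefore
$$y_{j+1}\le Cb_j,\qquad\|T_j-D_j\|\le C(b_j+y_j),\qquad\varepsilon_{j+1}\le\varepsilon_j+C_1(b_j+y_j),$$
for a universal $C_1\ge1$.

The quantity $\delta_j=\varepsilon_j+C_1y_j$ satisfies (13), so $\delta_j=O(L^{-2})$. Both $\sum_j\|T_j-D_j\|$ and the total movement of $w$ during the cycles are then $O(1/L)$. This maintains the assumptions of D.1 and D.3 by induction.

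After one last repair, $y=o(\sigma)$ and $X(\tilde W)/\sigma=e_2e_2^\top+o(1)$. By the rank-one decomposition following (15), the second estimate also holds in Frobenius norm. Hence $\|R\|_F=o(\sigma)$.

Throughout the run, $W$ has at most two singular values above $C\sqrt\beta$, and both are $O(1)$. So $\|W\|_F^2=O(1)$. The schedule has $O(L^2)$ steps and depends only on $n$ and $\kappa$. ∎
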